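# Trading ancilla qubits for gates in black-box Hamiltonian simulation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a time-independent Hamiltonian with $L$ terms of total strength $\lambda$, to be simulated for time $t\ge 1/\lambda$ with error $\epsilon$. Suzuki formulas use about $L\lambda t$ exponentials of single terms, and qDRIFT uses about $\lambda^2t^2/\epsilon$. Neither needs workspace. We ask how much workspace can help when the terms are black boxes, accessed through their controlled exponentials. For $\epsilon$ below an absolute constant, we prove that every algorithm with $a$ ancilla qubits needs $\Omega(2^{-a}\min\{L\lambda t,\lambda^2t^2/\epsilon\})$ exponentials in the worst case. The algorithm may be randomized and adaptive, and all its other operations are free. For product formulas, the bound holds even when the Hamiltonian is known. Conversely, whenever $2^a\le\min\{\sqrt L,\lambda t\}$, we give a randomized algorithm that uses $L\lambda t/2^a$ exponentials, up to a factor $(L\lambda t/\epsilon)^{o(1)}$. If also $\epsilon\le\lambda t/L$, the two bounds match up to that factor, so the optimal cost decays exponentially in the number of ancillas. Both proofs rest on concentration for products of random matrices.

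## I. Introduction

Let $H=\sum_{j=1}^L h_j$ act on $n$ qubits, and suppose that each $\mathrm e^{-\mathrm i\theta h_j}$ is easy to implement. Quantum simulation asks for a short circuit, built from these exponentials, that approximates $U=\mathrm e^{-\mathrm iHt}$ with error $\epsilon$. Write $\lambda=\sum_j\|h_j\|$.

High-order Suzuki formulas cycle through all terms and use $L\lambda t$ exponentials, up to subpolynomial factors [2,3]. Campbell's qDRIFT samples terms at random and uses $O(\lambda^2t^2/\epsilon)$ exponentials [4]. Chen, Huang, Kueng and Tropp traced this independence of $L$ to concentration: one random product already stays close to its mean, and for a fixed input state the fluctuation does not depend on $n$ [1].

Qubitization adds a quantum workspace [5]. However, each of its roughly $\lambda t$ steps touches every term, so the count is again $L\lambda t$. Its best-known advantage is polylogarithmic dependence on $1/\epsilon$, and product formulas have recently achieved that too [8]. This leaves two questions. Can a better product formula beat both Suzuki and qDRIFT? Does workspace ever give a polynomial saving?

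In the worst case, the answer to the first question is no and the answer to the second is yes. For black-box terms, $\lambda t\ge1$ and small $\epsilon$, an algorithm with $a$ ancilla qubits needs

$$N=\Omega\big(2^{-a}\min\{L\lambda t,\ \lambda^2t^2/\epsilon\}\big)\tag{1}$$

exponentials. The factor $2^{-a}$ can be attained: for $2^a\le\min\{\sqrt L,\lambda t\}$, about $L\lambda t/2^a$ exponentials suffice.

For example, take $\lambda t=L$ and a small constant error. The optimal count is $L^{2+o(1)}$ without ancillas, and $L^{3/2+o(1)}$ with $\lfloor\frac12\log_2L\rfloor$ ancillas.

| Method | Ancillas | Exponentials |
|---|---|---|
| Suzuki [2,3] | $0$ | $L\lambda t$ |
| qDRIFT [4] | $0$ | $\lambda^2t^2/\epsilon$ |
| Qubitization [5] | $O(\log L)$ | $L\lambda t$ |
| Upper bound (this work) | $a\le\log_2\min\{\sqrt L,\lambda t\}$ | $2^{-a}L\lambda t$ |
| Black-box lower bound (this work) | any $a$ | $2^{-a}\min\{L\lambda t,\lambda^2t^2/\epsilon\}$ |

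*Table I. Worst-case costs for time-independent Hamiltonians, with $\lambda t\ge1$ and $\epsilon$ below an absolute constant. Subpolynomial factors are omitted.*

The algorithm has the following outline.

> **Algorithm 1 (simulation with a $b$-qubit energy register).**
>
> **Inputs:** controlled exponentials of the $h_j$, bounds on their norms, $t$, $\epsilon$, and $b$.
>
> **Once:** halve the list of terms at random, repeatedly. Represent the change caused by each halving as a linear combination of random product formulas.
>
> **In each time segment of length about $2^b/\lambda$:** locate the energy by a coherent $b$-step binary search. Apply the evolution within the resulting energy window, and undo the search. Both tasks use resolvents, computed recursively from the shortest list to the longest.
>
> **Output:** a random circuit with about $L$ gates per segment.

**Earlier work.** The closest result is due to Zlokapa, Allen and Harrow [7]. They show that the Suzuki–qDRIFT hybrid of Hagan and Wiebe [6] is essentially optimal. For terms of equal size, their bound is $\Omega(\min\{L\lambda t,\lambda^2t^2/\epsilon\})$. Their hard instances are local and commuting, and they are *time dependent*. A time-independent commuting Hamiltonian needs only $L$ exponentials. Our results show that, for time-independent Hamiltonians, such a bound holds for black-box algorithms without workspace and fails once logarithmic workspace is allowed.

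Ancilla lower bounds are known for exact constructions within particular circuit families: linear combinations of unitaries [9], products of block encodings [10], and polynomials in free reflections [12]. Zhang and Shao study ancilla–depth tradeoffs for a particular coherent product-formula architecture [11]. Bound (1) tolerates constant error and assumes no architecture. Its rank argument descends from Nisan's method for noncommutative branching programs [13]; a rank argument also appears in [12].

The algorithm borrows several ideas. Its telescoping sum comes from multilevel Monte Carlo [14], which was applied to qDRIFT estimators in [15]. Low, and Low and Wiebe, showed how to call expensive but weak parts of a Hamiltonian less often [16–18]. We also use preconditioned inversion [19] and binary search on the energy [20]. A similar $\sqrt L$ gain is known in classical finite-sum optimization [21].

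**Roadmap.** Section II states the results, and Section III explains them informally. Section IV lists what remains open. Appendix A collects facts about random reflections. Appendices B and C prove the lower and upper bounds.

## II. Main results

An algorithm knows $n$, $t$, $\epsilon$ and bounds $\lambda_j\ge\|h_j\|$. From now on $\lambda=\sum_j\lambda_j$. The algorithm holds the $n$ system qubits and $a$ ancilla qubits. A *query* is a gate

$$\exp(-\mathrm i\,h_j\otimes K),\tag{2}$$

where $j$ is chosen classically and $K$ is any Hermitian operator on the ancillas. This includes ordinary and controlled exponentials, with angles of any size and sign.

Between queries, the algorithm may apply any quantum instrument with finitely many outcomes to all $n+a$ qubits. It has unlimited classical memory and may adapt to earlier outcomes. It has no other access to the $h_j$.

The *cost* is the largest number of queries in any run. The *error* is $\frac12\|\mathcal E-\mathcal U\|_\diamond$, where $\mathcal E$ is the averaged channel on the system and $\mathcal U(\rho)=U\rho U^\dagger$. Throughout, we assume

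$$L\ge2,\qquad \lambda t\ge1,\qquad 0<\epsilon\le\tfrac12,\qquad\text{and set}\quad \ell=\log_2(4L\lambda t/\epsilon).$$

The letters $c$ and $C$ denote sufficiently small and sufficiently large absolute constants.

### A. Lower bound for algorithms with few ancillas

**Theorem 1 (cost of simulation with $a$ ancillas).** *Let $\epsilon\le c$ and $n\ge C\ell$. Suppose that an algorithm with $a$ ancillas has error at most $\epsilon$ for every time-independent $n$-qubit Hamiltonian with $L$ terms obeying $\|h_j\|\le\lambda/L$. Then its cost satisfies*

$$N\ge c\,2^{-a}\min\{L\lambda t,\ \lambda^2t^2/\epsilon\}.$$

A product formula might be tailored to a known Hamiltonian, for instance by optimizing its angles numerically. This does not help in the worst case.

**Corollary 1 (one Hamiltonian defeats all short product formulas).** *Let $\epsilon\le c$ and $n\ge C\ell$. There is an $n$-qubit Hamiltonian with $L$ terms, $\|h_j\|\le\lambda/L$, such that every product $V=\prod_{r=1}^N\mathrm e^{-\mathrm i\theta_rh_{j_r}}$ with real angles and $N\le c\min\{L\lambda t,\lambda^2t^2/\epsilon\}$ obeys*

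$$\big|2^{-n}\operatorname{Tr}(U^\dagger V)\big|^2\le1-2\epsilon .$$

*Consequently, each such formula has error at least $\sqrt{2\epsilon}$, and each mixture of such formulas has error at least $2\epsilon$.*

In particular, qDRIFT is worst-case optimal up to a constant among ancilla-free methods as soon as $L\ge\lambda t/\epsilon$. Commuting examples, such as those in [1], can show this only when $L$ is of order $\lambda^2t^2/\epsilon$ or larger.

### B. Faster simulation with an energy register

**Theorem 2 (gate count of Algorithm 1).** *Let $b\ge0$ be an integer with $2^b\le\sqrt L$. There is a random unitary circuit $V$ with $b+O(\log\ell)$ ancillas and at most*

$$L\,\big(1+2^{-b}\lambda t\big)\,\ell^{\,O(\log\ell)}$$

*gates, each of which is a singly controlled exponential of one term or a two-qubit gate on the ancillas. Its distribution depends only on $(\lambda_j)$, $t$, $\epsilon$ and $b$. For every time-independent $H$ with $\|h_j\|\le\lambda_j$ and every fixed unit vector $|\psi\rangle$, possibly entangled with a reference,*

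$$\mathbb E\,\big\|V|\psi\rangle|0\rangle-(U|\psi\rangle)|0\rangle\big\|^2\le\epsilon^2 .$$

*In particular, the averaged channel has error at most $\epsilon$.*

By Markov's inequality, one realization also works for a fixed input with probability $1-\delta$, after replacing $\epsilon$ by $\epsilon\sqrt\delta$.

Theorem 2 counts all gates, so it applies to explicit Hamiltonians. If the terms are multiples of Pauli strings of weight at most $k$, the largest allowed $b$ gives $k(L+\sqrt L\,\lambda t)\,\ell^{O(\log\ell)}$ two-qubit gates.

### C. The tradeoff

Let $N_a$ be the least cost at which error $\epsilon$ can be guaranteed with $a$ ancillas, in the worst case over $n$ and over bounds $(\lambda_j)$ with sum $\lambda$.

**Theorem 3 (optimal cost).** *Let $\epsilon\le\min\{c,\lambda t/L\}$ and $2^a\le\min\{\sqrt L,\lambda t\}$. Then*

$$c\,\frac{L\lambda t}{2^a}\ \le\ N_a\ \le\ 2^{O(\sqrt\ell)}\,\frac{L\lambda t}{2^a}.$$

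*Moreover, for every $\epsilon\le c$,*

$$c\min\{L\lambda t,\lambda^2t^2/\epsilon\}\ \le\ N_0\ \le\ \min\{2^{O(\sqrt\ell)}L\lambda t,\ C\lambda^2t^2/\epsilon\}.$$

The condition $\epsilon\le\lambda t/L$ says that $L\lambda t\le\lambda^2t^2/\epsilon$. It holds automatically when $\lambda t\ge L$.

## III. Instructive examples and proof idea

This section is informal. Complete proofs are in the appendices.

### A. One weak term next to a strong one

Let $H=A+\gamma O$, where $A$ is known and has about $q\approx\lambda t$ distinct eigenvalues, all multiples of $2\pi/t$. Let $P_z$ be its spectral projections. To first order in $\gamma$,

$$U\approx I-\mathrm i\gamma t\sum_zP_zOP_z .$$

The linear map $O\mapsto\sum_zP_zOP_z$ is far from every sum of much fewer than $q$ maps of the form $O\mapsto XOY$. In a product formula, each exponential of $O$ contributes one such map to the derivative. With $a$ ancillas, each query contributes at most $2^a$ of them, one for each ancilla basis state. This suggests that $O$ must be queried about $q/2^a$ times. With many independent weak terms, the same should hold for most of them.

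### B. Proof idea for Theorem 1

Functions that agree up to constant error can have very different derivatives, so the preceding argument is not a proof. We therefore take the weak terms to be independent random reflections $O_j$, and replace derivatives by correlations with the blocks of $O_j$. By Bessel's inequality, these correlations are stable under error.

Integration by parts turns each correlation into an *average* of low-rank matrices. Averaging could increase the rank. Here the factors are partial traces over a large space, so they concentrate, and the average remains close to a low-rank matrix.

### C. Proof idea for Theorem 2

Write $H$ as an average of about $L$ terms of size $O(\lambda)$. Randomly halving a list of $m$ such terms changes the average by a sum with independent signs. On a fixed state, that sum has size $\lambda/\sqrt m$.

The corresponding random product formula stays bounded on a fixed state for *complex* times up to $\sqrt m/\lambda$. Numerical differentiation with steps of nearly this size therefore encodes the sum with normalization about $\lambda/\sqrt m$, using about $m$ gates. Thus $H$ splits into levels, and the expensive levels are weak.

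Resolving energies to width $\Gamma$ calls a level about $1+\lambda/(\sqrt m\,\Gamma)$ times. For $\Gamma\ge\lambda/\sqrt L$, this costs about $L$ gates in total. Inside one energy window of width $\Gamma$, about $L$ gates then advance time by $1/\Gamma$. A register that names one of $2^b$ windows lets all windows share the same gates, with $\Gamma\approx\lambda/2^b$.

## IV. Discussion and outlook

For time-independent black-box Hamiltonians, the better of Suzuki and qDRIFT is essentially optimal without workspace, and logarithmic workspace gives a polynomial saving. Three limitations remain.

*(a)* For $a>0$, we establish the matching tradeoff only under the assumptions of Theorem 3. We do not know whether $2^{-a}\lambda^2t^2/\epsilon$ can be attained for growing $a$ when $\lambda t/\epsilon\ll L\ll\lambda^2t^2/\epsilon$. We make no optimality claim for $2^a>\sqrt L$.

*(b)* The hard terms are dense random reflections. Theorem 1 does not restrict methods that exploit locality or Pauli structure.

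*(c)* The constants and the overhead $\ell^{O(\log\ell)}$ are large. A polylogarithmic overhead with the same workspace would be a first step towards practical use.

## Appendix A: Random reflections

Let $d=2^n$. We write $\operatorname{tr}=\operatorname{Tr}/d$ for the normalized trace and $\|X\|_2^2=\operatorname{tr}(X^\dagger X)$. The Frobenius norm $\|\cdot\|_F$ and the trace norm $\|\cdot\|_1$ are unnormalized. Matrix units are denoted by $E_{\alpha\beta}$.

Let $O_1,\dots,O_J$ be independent Haar-random conjugates of a traceless diagonal matrix with entries $\pm1$. Unitary invariance, together with $O_j^2=I$ and $\operatorname{Tr}O_j=0$, gives

$$\mathbb EO_j=0,\qquad \mathbb E\,(O_j)_{\alpha\beta}(O_j)_{\alpha'\beta'}=\frac{d\,\delta_{\alpha\beta'}\delta_{\beta\alpha'}-\delta_{\alpha\beta}\delta_{\alpha'\beta'}}{d^2-1}.\tag{3}$$

For an entire function $f$ of the entries of the $O_j$, let $\partial_jf[M]$ be its derivative with respect to $O_j$ in the direction $M$. We need the standard Schwinger–Dyson identity and Poincaré inequality.

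**Lemma 1.** *For every fixed matrix $M$,*

$$d\;\mathbb E\big[\operatorname{Tr}(O_jM)f\big]=\mathbb E\,\partial_jf[M-O_jMO_j].\tag{4}$$

*If $\partial_jf[M]=\operatorname{Tr}(G_jM)$ for all $j$ and $M$, then*

$$\mathbb E|f-\mathbb Ef|^2\le\frac2d\sum_j\mathbb E\|G_j\|_F^2.\tag{5}$$

*Proof.* Fix $j$, write $O=O_j$, and put $\mathcal D_{\alpha\beta}g=\partial_jg\big[[E_{\alpha\beta},O]\big]$. Invariance under conjugation and complex linearity give $\mathbb E\,\mathcal D_{\alpha\beta}g=0$. Apply this to $g=[M,O]_{\alpha\beta}f$ and sum over $\alpha,\beta$. Then (4) follows from

$$\sum_{\alpha,\beta}\big[M,[E_{\alpha\beta},O]\big]_{\alpha\beta}=-2d\operatorname{Tr}(OM),\qquad \big[[M,O],O\big]=2(M-OMO).$$

The operator $\sum_{\alpha,\beta}\mathcal D_{\alpha\beta}^\dagger\mathcal D_{\alpha\beta}$ is the quadratic Casimir of $U(d)$, acting on functions of $O$. On the representation with highest weight $\mu$, it equals $\sum_i\mu_i^2+\sum_{i<k}(\mu_i-\mu_k)$. Scalars act trivially, so $\sum_i\mu_i=0$. If $\mu\ne0$, then $\mu_1\ge1$ and $\mu_d\le-1$, so the eigenvalue is at least $2+2(d-1)=2d$. The invariant functions are constant.

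The variance with respect to $O_j$ is therefore at most $\frac1{2d}\mathbb E\|[O_j,G_j]\|_F^2\le\frac2d\mathbb E\|G_j\|_F^2$. Tensorization of variance gives (5). ∎

Now factor $\mathbb C^d=\mathbb C^p\otimes\mathbb C^m$. Write $X_{xy}$ for the $m\times m$ blocks of a matrix $X$. Define $v(X)\in\mathbb C^{p^2}$ by

$$v(X)_{(x,y)}=\frac{\operatorname{Tr}X_{xy}}{m\sqrt p}.$$

Then $\|v(X)\|\le\|X\|_2$, $\|v(I)\|=1$, and $\operatorname{tr}X=v(I)^{\mathsf T}v(X)$.

For a $d\times d$ matrix $F$ depending on the reflections, define $p^2\times p^2$ *correlation matrices* by

$$\mathcal C_j(F)_{(x,x'),(y',y)}=\tfrac1m\,\mathbb E\operatorname{Tr}\big[F_{xy}\,(O_j)_{y'x'}\big].$$

**Lemma 2.** *The correlation matrices obey*

$$\sum_j\|\mathcal C_j(F)\|_F^2\le2\,\mathbb E\|F\|_2^2.\tag{6}$$

*If $F$ is entire and $\partial_jF[M]=\sum_rX_rMY_r$, where the sum may also be an integral, then*

$$\mathcal C_j(F)=\sum_r\mathbb E\big[v(X_r)\,v(Y_r)^{\mathsf T}-v(X_rO_j)\,v(O_jY_r)^{\mathsf T}\big].\tag{7}$$

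*Proof.* Equip random $m\times m$ matrices with the inner product $\frac1m\mathbb E\operatorname{Tr}(X^\dagger Y)$. The entries of $\mathcal C_j(F)$ are the inner products of $(O_j)_{x'y'}$ with $F_{xy}$.

Blocks of different reflections are orthogonal. By (3), the blocks of one reflection have Gram matrix $\frac{dm}{d^2-1}I$ minus a positive semidefinite matrix. The full Gram matrix thus has norm at most $2/p$. Apply Bessel's inequality to each $F_{xy}$ and sum over $x,y$ to get (6).

For (7), write an entry of $\mathcal C_j(F)$ as

$$\frac1m\sum_{i,k=1}^m\mathbb E\Big[F_{(x,i),(y,k)}\operatorname{Tr}\big(O_jE_{(x',i),(y',k)}\big)\Big].$$

Apply (4) to each summand, and use the identity

$$\frac1{md}\sum_{i,k}\big(XE_{(x',i),(y',k)}Y\big)_{(x,i),(y,k)}=v(X)_{(x,x')}\,v(Y)_{(y',y)}.\qquad∎$$

## Appendix B: Proof of Theorem 1 and Corollary 1

### 1. The hard Hamiltonian

Put $T=\lambda t$ and assume $\epsilon\le10^{-8}$. Let $q$ be the largest power of two not exceeding $\max\{1,T/(8\pi)\}$. Then $T/(16\pi)\le q\le T$. Set

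$$\nu=1200\,\epsilon,\qquad J=\min\Big\{\Big\lfloor\frac L2\Big\rfloor,\Big\lfloor\frac T{36\nu}\Big\rfloor\Big\},\qquad\gamma=\frac1t\sqrt{\frac{\nu q}J},\qquad p=q^2,\qquad m=\frac dp .$$

With these choices,

$$Jq=\Omega\big(\min\{LT,\ T^2/\epsilon\}\big).\tag{8}$$

The assumption $n\ge C\ell$ makes $m$ larger than any prescribed fixed power of $LT/\epsilon$. This is what "$m$ is large" means below. Define

$$H=A+\gamma\sum_{j=1}^JO_j,\qquad A=\frac{2\pi}t\sum_{x,y=0}^{q-1}(x+y)\,|x,y\rangle\langle x,y|\otimes I_m.\tag{9}$$

We have $\|A\|\le\lambda/2$ and $\gamma\le\lambda/(6J)$. Split $A$ into $\lceil L/2\rceil$ equal terms. Split each $\gamma O_j$ into $\lfloor\lfloor L/2\rfloor/J\rfloor\ge L/(6J)$ equal terms, and pad with zeros. This writes $H$ as a sum of $L$ terms of norm at most $\lambda/L$.

Let $U(s)=\mathrm e^{-\mathrm iHs}$ and $u_0(s)=\mathrm e^{-\mathrm iAs}$. Then $u_0(t)=I$, and

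$$\int_0^t|\operatorname{tr}u_0(s)|\,\mathrm ds=\int_0^t\Big|\frac1q\sum_{x=0}^{q-1}\mathrm e^{-2\pi\mathrm ixs/t}\Big|^2\mathrm ds=\frac tq.\tag{10}$$

Duhamel's formula gives

$$\partial_jU(s)[M]=-\mathrm i\gamma\int_0^sU(s-s')\,M\,U(s')\,\mathrm ds'.\tag{11}$$

For $s\le t$, the gradients of both $\operatorname{tr}U(s)$ and $\operatorname{tr}(O_1U(s))$ therefore obey $\|G_j\|_F\le(\delta_{j1}+\gamma t)/\sqrt d$. Since $J\gamma^2t^2=\nu q\le q$, inequality (5) yields

$$\operatorname{Var}\big(\operatorname{tr}U(s)\big)\le\frac{9q}{d^2},\qquad \operatorname{Var}\big(\operatorname{tr}(O_1U(s))\big)\le\frac{9q}{d^2}.\tag{12}$$

### 2. The correlations of the target are far from low rank

The product of $t$ and the norm of the perturbation in (9) can be large, so a first-order expansion is not enough. The next lemma uses the decay (10) instead.

**Lemma 3.** *For $0\le s\le t$, we have $\|\mathbb EU(s)-u_0(s)\|\le6\nu$ and $\mathbb E\|U(s)-u_0(s)\|_2^2\le12\nu$.*

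*Proof.* Put $u(s)=\mathbb EU(s)$ and $w(s)=\mathbb E[O_1U(s)]$. Write $(f*g)(s)=\int_0^sf(s-s')g(s')\,\mathrm ds'$. Duhamel's formula and symmetry in $j$ give

$$u=u_0-\mathrm i\gamma J\;u_0*w.\tag{13}$$

Apply (4) and (11) to $(O_1U)_{\alpha\beta}=\sum_{\alpha'}\operatorname{Tr}(O_1E_{\alpha'\alpha})U_{\alpha'\beta}$. This gives

$$w=-\mathrm i\gamma\;\mathbb E\big[(\operatorname{tr}U)*U-\operatorname{tr}(O_1U)*(O_1U)\big].$$

Replace the two scalar factors by their means. By (12),

$$w=-\mathrm i\gamma\big[(\operatorname{tr}u)*u-(\operatorname{tr}w)*w\big]+\varrho,\qquad\sup_{[0,t]}\|\varrho\|\le6\gamma t\sqrt q/d.\tag{14}$$

For a continuous matrix function $f$ and $s\le t$, define the seminorm

$$|f|_s=\max\Big\{\sup_{[0,s]}\|f\|,\ \ \sup_{k\ge0}\frac q{t^{k+1}}\int_0^s\big|\operatorname{tr}(u_0^{*k}*f)\big|\Big\},$$

where $u_0^{*0}*f=f$. It has four properties:

$$|u_0|_s\le1,\qquad|u_0*f|_s\le t|f|_s,\qquad|(\operatorname{tr}f)*f|_s\le\frac tq|f|_s^2,\qquad|f|_s\le q\sup_{[0,s]}\|f\|.$$

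The first follows from (10) and $u_0^{*(k+1)}(s)=s^ku_0(s)/k!$. The second follows by shifting $k$. The third follows from Young's inequality and $\int_0^s|\operatorname{tr}f|\le(t/q)|f|_s$. The fourth follows from $\|u_0^{*k}*f\|\le t^k\sup\|f\|$.

Let $\xi=\gamma t/q$, so that $\gamma Jt\,\xi=\nu$ and $\xi^2\le\nu$. Since $m$ is large, $d\ge6q^{5/2}$. Equations (13) and (14) now imply

$$|u|_s\le1+\nu|w|_s/\xi,\qquad|w|_s\le\xi\big(|u|_s^2+|w|_s^2+1\big).$$

If $|w|_s\le8\xi$, then $|u|_s\le2$ and $|w|_s\le1$, and hence $|w|_s\le6\xi$.

The function $s\mapsto|w|_s$ vanishes at $s=0$. It is continuous, because $\|w\|\le1$ makes the integrals in its definition uniformly Lipschitz in $s$. Therefore $|w|_t\le6\xi$, and (13) gives $\|u-u_0\|\le6\nu$. Finally,

$$\mathbb E\|U-u_0\|_2^2=2-2\operatorname{Re}\operatorname{tr}(u_0^\dagger u)\le12\nu.\qquad∎$$

**Proposition 1.** *For every $j$ and every matrix $Z$ of rank at most $q/4$,*

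$$\|\mathcal C_j(U)-Z\|_F^2\ge\frac{\nu}{8J}.$$

*Proof.* Let $P_0,\dots,P_{2q-2}$ be the spectral projections of $A$. Orthogonality of characters gives

$$\Theta:=\frac1t\int_0^tv\big(u_0(t-s)\big)\,v\big(u_0(s)\big)^{\mathsf T}\mathrm ds=\sum_zv(P_z)v(P_z)^{\mathsf T}.$$

The vectors $v(P_z)$ are real and mutually orthogonal, and $\|v(P_z)\|^2=\operatorname{tr}P_z\le1/q$. Thus $\Theta$ is positive semidefinite, with trace $1$, norm at most $1/q$, and rank less than $2q$.

By (7) and (11),

$$\frac{\mathcal C_j(U)}{-\mathrm i\gamma t}=\frac1t\int_0^t\mathbb E\Big[v\big(U(t-s)\big)v\big(U(s)\big)^{\mathsf T}-v\big(U(t-s)O_j\big)v\big(O_jU(s)\big)^{\mathsf T}\Big]\mathrm ds .$$

All four vectors have norm at most one. By Lemma 3, the contribution of the first product differs from $\Theta$ by at most $2\sqrt{12\nu}$ in trace norm.

For the second product, note that $\|v(O_ju_0(s))\|=\|v(O_j)\|$, since $u_0$ acts only on $\mathbb C^p$. Equation (3) gives $\mathbb E\|v(O_j)\|^2\le2/m^2$. Hence $\mathbb E\|v(O_jU(s))\|\le\sqrt{12\nu}+\sqrt2/m$. Altogether,

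$$\Big\|\frac{\mathcal C_j(U)}{-\mathrm i\gamma t}-\Theta\Big\|_1\le3\sqrt{12\nu}+\frac{\sqrt2}m\le\frac14 .$$

Let $\Pi$ project onto $\operatorname{ran}\Theta\cap\ker Z$. This space has codimension at most $q/4$ in $\operatorname{ran}\Theta$, so $\operatorname{Tr}(\Theta\Pi)\ge3/4$. Since $Z\Pi=0$,

$$\sqrt{2q}\;\|\mathcal C_j(U)-Z\|_F\ \ge\ \big|\operatorname{Tr}\big((\mathcal C_j(U)-Z)\Pi\big)\big|\ \ge\ \gamma t/2 .$$

Square this inequality and use $\gamma^2t^2/q=\nu/J$. ∎

### 3. The correlations of an algorithm are close to low rank

Put $D=2^a$. On the family (9), queries to pieces of $A$ are known operations, and we treat them as free. Any other nontrivial query has the form

$$Q=I\otimes\cos K-\mathrm i\,O_j\otimes\sin K.$$

Pad every run to exactly $N$ such queries, using $K=0$. Refine the instruments so that each outcome has one Kraus operator, and measure the ancillas at the end. None of this changes the channel. A transcript $\omega$ of outcomes now determines a $d\times d$ Kraus operator $F_\omega$, which is a polynomial in the entries of the $O_j$. These operators obey $\sum_\omega F_\omega^\dagger F_\omega=I$.

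Cut the run at query $r$, so that $F_\omega=X_rQ_rY_r$. The operators $Y_r$ and $K_r$ and the queried index $j_r$ depend only on the prefix of $\omega$ before that query. For $k=1,\dots,D$, put

$$X_{rk}=-\mathrm i\,X_r\big(I\otimes(\sin K_r)|k\rangle\big),\qquad Y_{rk}=\big(I\otimes\langle k|\big)Y_r .$$

Then

$$\partial_jF_\omega[M]=\sum_{r:\,j_r=j}\ \sum_{k=1}^DX_{rk}MY_{rk}.\tag{15}$$

For each $r$, completeness of the instruments gives

$$\sum_{\text{prefixes}}\ \sum_k\|Y_{rk}\|_2^2=1,\qquad\sum_{\text{continuations}}\|X_{rk}\|_2^2\le1\quad\text{for each prefix and each }k.\tag{16}$$

**Lemma 4.** *Every algorithm with ancilla dimension $D$ and at most $N$ queries obeys*

$$\sum_\omega\mathbb E\|v(F_\omega)-\mathbb Ev(F_\omega)\|^2\le\eta:=2N^2Dp^2/m .$$

*Proof.* An entry of $v(F_\omega)$ equals $\operatorname{Tr}(BF_\omega)/(m\sqrt p)$ for a fixed matrix $B$ with $\|B\|=1$. By (15), its gradients are

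$$G_j=\frac1{m\sqrt p}\sum_{r:\,j_r=j}\sum_kY_{rk}BX_{rk}.$$

Cauchy–Schwarz and (16) give

$$\sum_\omega\sum_j\|G_j\|_F^2\le\frac{ND}{m^2p}\sum_\omega\sum_{r,k}\|Y_{rk}\|_F^2\|X_{rk}\|_F^2\le\frac{N^2Dd^2}{m^2p}=N^2Dp .$$

Apply (5) and sum over the $p^2$ entries. ∎

**Proposition 2.** *Let $N_j(\omega)$ be the number of queries to $O_j$ in transcript $\omega$. There are deterministic matrices $Z_{j\omega}$ such that*

$$\operatorname{rank}Z_{j\omega}\le2DN_j(\omega),\qquad\sum_{\omega,j}\|\mathcal C_j(F_\omega)-Z_{j\omega}\|_F^2\le4N^2D\eta .$$

*Proof.* By (7) and (15), $\mathcal C_j(F_\omega)$ is a signed sum of $2DN_j(\omega)$ matrices $\mathbb E[v(X)v(Y)^{\mathsf T}]$. Here $(X,Y)$ is either $(X_{rk},Y_{rk})$ or $(X_{rk}O_j,O_jY_{rk})$. Define $Z_{j\omega}$ by replacing each of them with $(\mathbb Ev(X))(\mathbb Ev(Y))^{\mathsf T}$. The rank bound follows.

By Jensen's inequality, the squared Frobenius error of one replacement is at most

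$$\mathbb E\big[\|X_{rk}\|_2^2\ \|v(Y)-\mathbb Ev(Y)\|^2\big].$$

Fix $r$ and one of the two types. By (16), summing over continuations removes the factor $\|X_{rk}\|_2^2$.

The operators $Y_{rk}$, indexed by the prefix and by $k$, are the Kraus operators of another algorithm: stop before query $r$ and measure the ancillas. Up to a phase, the same holds for $O_{j_r}Y_{rk}$, after one more query with $K=(\pi/2)I$. By Lemma 4, the remaining sum over prefixes and $k$ is at most $\eta$.

The squared errors of all replacements thus sum to at most $2N\eta$. Each transcript involves $2ND$ replacements, so Cauchy–Schwarz completes the proof. ∎

### 4. Combining the two estimates

**Proposition 3.** *Every algorithm with $ND\le Jq/16$ obeys $\mathbb E\sum_\omega|\operatorname{tr}(U^\dagger F_\omega)|^2<1-\epsilon$.*

*Proof.* Since $ND\le LT$ and $m$ is large, we may assume

$$3\sqrt q/d+\sqrt\eta\le\sqrt\epsilon/2,\qquad4N^2D\eta\le\epsilon/10 .$$

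Suppose the claim fails. Put $e_\omega=\operatorname{tr}(U^\dagger F_\omega)$ and $R_\omega=F_\omega-e_\omega U$. Then

$$\sum_\omega|e_\omega|^2\le1,\qquad\mathbb E\sum_\omega\|R_\omega\|_2^2=1-\mathbb E\sum_\omega|e_\omega|^2\le\epsilon .$$

We first replace the $e_\omega$ by constants. Let $z=\mathbb E\operatorname{tr}U$. Lemma 3 and $u_0(t)=I$ give $|z|\ge1/2$. Set $\bar e_\omega=z^{-1}\mathbb E\operatorname{tr}F_\omega$. Then

$$z(e_\omega-\bar e_\omega)=e_\omega(z-\operatorname{tr}U)+(\operatorname{tr}F_\omega-\mathbb E\operatorname{tr}F_\omega)-\operatorname{tr}R_\omega .$$

By (12) and Lemma 4,

$$\Big(\mathbb E\sum_\omega|e_\omega-\bar e_\omega|^2\Big)^{1/2}\le2\big(3\sqrt q/d+\sqrt\eta+\sqrt\epsilon\big)\le3\sqrt\epsilon .$$

It follows that $\sum_\omega|\bar e_\omega|^2\ge1/2$ and $\mathbb E\sum_\omega\|F_\omega-\bar e_\omega U\|_2^2\le16\epsilon$. Inequality (6) and Proposition 2 then yield

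$$\sum_{\omega,j}\|Z_{j\omega}-\bar e_\omega\mathcal C_j(U)\|_F^2\le\big(\sqrt{32\epsilon}+\sqrt{\epsilon/10}\big)^2\le36\epsilon.\tag{17}$$

On the other hand, in each transcript at least $J/2$ indices satisfy $N_j(\omega)\le2N/J$. For these indices, $\operatorname{rank}Z_{j\omega}\le4ND/J\le q/4$. By Proposition 1, the left side of (17) is at least

$$\sum_\omega|\bar e_\omega|^2\cdot\frac J2\cdot\frac\nu{8J}\ge\frac\nu{32}=37.5\,\epsilon .$$

This is a contradiction. ∎

*Proof of Theorem 1.* Consider the input that is maximally entangled with a reference. The output has overlap $\sum_\omega|\operatorname{tr}(U^\dagger F_\omega)|^2$ with the ideal pure output. If the error is at most $\epsilon$, this overlap is at least $1-\epsilon$ for every choice of the reflections. Proposition 3 forces $N2^a>Jq/16$, and (8) gives the claim. ∎

*Proof of Corollary 1.* Build (9) with $4\epsilon$ in place of $\epsilon$, and put $N=\lfloor Jq/16\rfloor$. Shorter formulas can be padded with identities. Proposition 3 gives $\mathbb E|\operatorname{tr}(U^\dagger V)|^2<1-4\epsilon$ for each fixed sequence of indices and angles.

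By periodicity, every factor has the form $\mathrm e^{-\mathrm i\phi O_j}$ or $\mathrm e^{-\mathrm i\phi tA/(2\pi)}$ with $\phi\in[0,2\pi)$. These generators have norm at most $2q$. Rounding the angles to multiples of $\epsilon/(4q(N+1))$ therefore changes $|\operatorname{tr}(U^\dagger V)|^2$ by at most $\epsilon$. There are $\exp(O((N+1)\ell))$ rounded formulas.

For each of them, $|\operatorname{tr}(U^\dagger V)|^2$ is a Lipschitz function of the Haar unitaries that define the $O_j$. In the $\ell_2$-sum of the Frobenius metrics, its Lipschitz constant is at most $\Lambda_0=4(N+T)/\sqrt d$.

A $\Lambda_0$-Lipschitz function of independent Haar unitaries exceeds its mean by $\epsilon$ with probability at most $\exp(-(d-2)\epsilon^2/(24\Lambda_0^2))$ [24, Theorem 5.17]. Since $m$ is large, a union bound provides one choice of reflections for which no rounded formula does so. For this choice, every formula obeys $|\operatorname{tr}(U^\dagger V)|^2\le1-2\epsilon$. Both error bounds follow by considering the maximally entangled input. ∎

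## Appendix C: Proof of Theorems 2 and 3

### 1. Standard tools

A circuit *encodes* an operator $X$ with normalization $\alpha$ if its block with all work qubits in $|0\rangle$ equals $X/\alpha$. We use the following known constructions.

**Fact 1.**

*(i) Arithmetic* [18,22,23]. Inverting a circuit encodes the adjoint, and one more qubit suffices to increase a normalization. A combination $\sum_{i=1}^kc_iX_i$ of encoded operators can be encoded with normalization $\sum_i|c_i|\alpha_i$ and $O(\log k)$ more qubits. A product of two encoded operators can be encoded with normalization $\alpha_1\alpha_2$ and one more qubit. In both cases, the constituents are used once and share their work qubits.

*(ii) Singular value transformation* [23]. Let $X$ be encoded with normalization $1$. Let $P$ be an odd real polynomial of degree $k$ with $|P|\le1$ on $[-1,1]$. With $k$ uses of the encoding or its inverse, and $O(1)$ more qubits, one can encode the operator obtained by applying $P$ to the singular values of $X$, or of $X^\dagger$. The normalization is $1$. Changing $X$ by $\delta$ in norm changes the result by at most $4k\sqrt\delta$.

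*(iii) Sign and inverse* [23]. For $0<\delta\le\sigma\le1/2$, there are such polynomials of degree $O(\sigma^{-1}\log(1/\delta))$ that are within $\delta$ on $[\sigma,1]$ of $1$ and of $\sigma/(2x)$, respectively. On singular values at least $\sigma$, the first produces $\operatorname{sign}X$ for Hermitian $X$. The second, applied to $X^\dagger$, produces $(\sigma/2)X^{-1}$.

*(iv) Short evolution* [5,23]. Let a Hermitian $X$ be encoded with normalization $1$, and let $|s|\le8$. Then $\mathrm e^{-\mathrm isX}$ can be encoded with normalization $1$ and error $\delta$, using $O(\log(1/\delta))$ calls and $O(1)$ more qubits.

Our circuits have $O(\ell)$ ancillas in total. Multiple controls can therefore be removed at the end with one spare qubit and a factor $\ell^{O(1)}$ in the gate count. In Sections C3 and C4, we treat the polynomial approximations as exact and every $\log(1/\delta)$ as $\ell^{O(1)}$. Section C5 justifies this.

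### 2. A random decomposition into weak levels

**Proposition 4.** *There are numbers $\Lambda=O(\ell^2\lambda)$ and $M=2^\mu\in[2L,4L)$, and random Hermitian operators $B_0,\dots,B_\mu$, with the following properties.*

1. *For $k'\le k$, the sum $B_{k'}+\dots+B_k$ has an exact encoding with normalization $\Lambda2^{-k'/2}$, using $2^k\ell^{O(1)}$ gates and $O(\log\ell)$ work qubits.*
2. *For $\widetilde H=\sum_kB_k$ and every fixed unit vector $\psi$, we have $\mathbb E\|(\mathrm e^{-\mathrm i\widetilde Ht}-U)\psi\|^2\le\epsilon^2/4$.*

*Proof. Halving.* Cut $h_j$ into $\lceil L\lambda_j/\lambda\rceil$ equal pieces. There are at most $2L$ pieces, each of norm at most $\lambda/L$. Pad the list with zeros to length $M$ and multiply every entry by $M$. Now $H$ is the average of a list of $2^\mu$ operators of norm at most $4\lambda$.

Given a list $Y_1,\dots,Y_{2^k}$, keep one member of each consecutive pair according to an independent fair coin. Repeat until one entry remains. Let $H^{(k)}$ be the average of the list of length $2^k$. Then $H=\sum_{k=0}^\mu\Delta_k$, where $\Delta_0=H^{(0)}$ and

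$$\Delta_k=H^{(k)}-H^{(k-1)}=2^{-k}\sum_{i=1}^{2^{k-1}}s_i\,(Y_{2i-1}-Y_{2i})\qquad(k\ge1).$$

Conditionally on the list of length $2^k$, the signs $s_i$ are independent and uniform. Define the product formulas

$$F_k(\theta)=\prod_i\mathrm e^{-\mathrm i\theta s_i2^{-k}Y_{2i-1}}\,\mathrm e^{\mathrm i\theta s_i2^{-k}Y_{2i}},\qquad F_0(\theta)=\mathrm e^{-\mathrm i\theta\Delta_0}.$$

They are entire in $\theta$, and $F_k'(0)=-\mathrm i\Delta_k$.

*Growth on a fixed vector.* The next estimate adapts the fixed-input argument of [1] to complex times; see also [25].

Let $W_i$ be the $i$th pair of factors. The power series of $W_i^\dagger W_i$ in $s_i$ is majorized by that of $\exp(16\lambda2^{-k}|\theta|s_i)$. Averaging over the sign removes the odd terms, so

$$\|\mathbb E_{s_i}W_i^\dagger W_i\|\le\cosh(16\lambda2^{-k}|\theta|)\le\exp(128\lambda^24^{-k}|\theta|^2).$$

Remove the $2^{k-1}$ independent pairs one at a time, starting from the left. For each fixed unit vector $\varphi$, this gives

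$$\mathbb E\|F_k(\theta)\varphi\|^2\le\mathrm e\qquad\text{whenever }|\theta|\le\rho_k:=\frac{2^{k/2}}{8\lambda}.\tag{18}$$

For $k=0$, the same bound follows from $\|\Delta_0\|\le4\lambda$. It also holds for $F_k(\bar\theta)^\dagger$, which is a product of the same kind in reverse order. Set

$$\Phi_k(\theta)=\tfrac{\mathrm i}2\big(F_k(\theta)-F_k(\bar\theta)^\dagger\big).$$

This function is entire, is Hermitian for real $\theta$, and satisfies (18). Moreover, $\Phi_k'(0)=\Delta_k$.

*Differentiation.* Fix an integer $\kappa\ge1$. Interpolate $\Phi_k$ by a polynomial at the nodes $x_i=i\rho_k/(2\kappa)$, $|i|\le\kappa$. Let $B_k$ be the derivative of this polynomial at zero:

$$B_k=\sum_{0<|i|\le\kappa}\frac{(-1)^{i+1}(\kappa!)^2}{x_i\,(\kappa-i)!\,(\kappa+i)!}\,\Phi_k(x_i).$$

Thus $B_k$ is Hermitian. It is a linear combination of $4\kappa$ product formulas of length $2^k$, and the absolute values of the coefficients sum to at most $4\kappa^2/\rho_k=32\kappa^2\lambda2^{-k/2}$.

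Put $\pi(z)=\prod_{|i|\le\kappa}(z-x_i)$. Hermite's remainder formula expresses $\Delta_k-B_k$ as the mean of $\Phi_k(z)\,\pi'(0)/\pi(z)$ over the circle $|z|=\rho_k$. On that circle,

$$\Big|\frac{\pi'(0)}{\pi(z)}\Big|=\frac1{\rho_k}\prod_{i=1}^\kappa\frac{x_i^2}{|z^2-x_i^2|}\le\frac{3^{-\kappa}}{\rho_k}.$$

By Minkowski's inequality and (18),

$$\big(\mathbb E\|(H-\widetilde H)\varphi\|^2\big)^{1/2}\le\sum_{k\ge0}\frac{\sqrt{\mathrm e}\;3^{-\kappa}}{\rho_k}\le46\,\lambda\,3^{-\kappa}.$$

Duhamel's formula gives

$$\|(\mathrm e^{-\mathrm i\widetilde Ht}-U)\psi\|\le\int_0^t\|(\widetilde H-H)\,\mathrm e^{-\mathrm iHs}\psi\|\,\mathrm ds .$$

The vectors $\mathrm e^{-\mathrm iHs}\psi$ do not depend on the coins, so the root-mean-square error is at most $46\lambda t\,3^{-\kappa}$. Some $\kappa=O(\ell)$ makes this at most $\epsilon/2$, which proves property 2. Property 1 follows from Fact 1(i) with $\Lambda=128\kappa^2\lambda$. ∎

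The proof is unchanged if $\psi$ includes a reference system. From now on the coins are fixed, and we simulate $\widetilde H$ on all inputs. Note that $\|\widetilde H\|\le\Lambda$.

### 3. Resolvents with little workspace

Adjoin the $b$-qubit energy register. Call an operator $E$ a *threshold* if it is a real combination of single-qubit Pauli $Z$ operators on this register, with coefficients of total absolute value at most $\Lambda$.

**Proposition 5.** *For every threshold $E$ and every $\Gamma\in[\Lambda\sqrt{2/M},\,2\Lambda]$, the operator*

$$R(\Gamma,E)=\Gamma\big(\Gamma+\mathrm i(\widetilde H-E)\big)^{-1}$$

*has an encoding with $L\,\ell^{O(\log\ell)}$ gates and $O(\log\ell)$ work qubits. Its normalization $\chi=\ell^{O(1)}$ does not depend on $\Gamma$ or $E$.*

*Proof.* We first merge the levels into $O(\log\ell)$ groups. Put $k_g=\mu-\lfloor\mu/2^g\rfloor$, and let $r$ be the first index with $k_r=\mu$. Then $r\le1+\log_2\mu$ and $k_{r-1}=\mu-1$. Define

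$$G_1=-E+\sum_{k\le k_1}B_k,\qquad G_g=\sum_{k_{g-1}<k\le k_g}B_k\quad(2\le g\le r),\qquad\alpha_g=\Lambda2^{-k_{g-1}/2}.$$

Each $G_g$ has an encoding with normalization $2\alpha_g$ and $2^{k_g}\ell^{O(1)}$ gates. The choice of $k_g$ ensures that

$$2^{k_g}\alpha_g\le\Lambda\sqrt{2M}\le M\Gamma.\tag{19}$$

Set $H_g=G_1+\dots+G_g$, with $H_0=0$. Let $\Gamma_g=\max\{\Gamma,\alpha_{g+1}\}$ for $g<r$, and let $\Gamma_r=\Gamma$. This sequence is nonincreasing. Define

$$R_g=\Gamma_g(\Gamma_g+\mathrm iH_g)^{-1},$$

so that $R_0=I$ and $R_r=R(\Gamma,E)$. We show by induction that $R_g$ has an encoding with normalization $6^g$.

Use the previous resolvent as a preconditioner:

$$S_g=(\Gamma_{g-1}+\mathrm iH_{g-1})^{-1}(\Gamma_g+\mathrm iH_g)=I+R_{g-1}\,\frac{\Gamma_g-\Gamma_{g-1}+\mathrm iG_g}{\Gamma_{g-1}}.$$

Since $\alpha_g\le\Gamma_{g-1}$, Fact 1(i) encodes $S_g$ with normalization $4\cdot6^{g-1}$. Its inverse satisfies

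$$S_g^{-1}=I+(\Gamma_g+\mathrm iH_g)^{-1}(\Gamma_{g-1}-\Gamma_g-\mathrm iG_g),\qquad\|S_g^{-1}\|\le\frac{3\Gamma_{g-1}}{\Gamma_g}.$$

Apply the inversion of Fact 1(iii) with $\sigma=\Gamma_g/(12\cdot6^{g-1}\Gamma_{g-1})$. This encodes $(\Gamma_g/\Gamma_{g-1})S_g^{-1}$ with normalization $6$. The identity

$$R_g=\frac{\Gamma_g}{\Gamma_{g-1}}\,S_g^{-1}R_{g-1}$$

completes the induction, and $\chi=6^r=\ell^{O(1)}$.

Each step adds $O(1)$ work qubits, and the encodings of all the $G_g$ share the same $O(\log\ell)$ qubits. The gate counts $n_g$ for $R_g$ obey

$$n_g\le\ell^{O(1)}\,\frac{\Gamma_{g-1}}{\Gamma_g}\,\big(n_{g-1}+2^{k_g}\big).$$

The ratios telescope. Using $\Gamma_{g-1}\le\Gamma+\alpha_g$ and (19), we obtain

$$n_r\le\ell^{O(r)}\sum_{g=1}^r\frac{\Gamma_{g-1}}\Gamma\,2^{k_g}\le\ell^{O(r)}\cdot2rM=L\,\ell^{O(\log\ell)}.\qquad∎$$

### 4. One time segment

Put $w=\Lambda2^{-b}$. Since $2^b\le\sqrt L\le\sqrt{M/2}$, Proposition 5 applies to all $\Gamma\in[w,2\Lambda]$.

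**Proposition 6.** *For $0\le\tau\le1/w$, the unitary $\mathrm e^{-\mathrm i\tau\widetilde H}$ can be implemented with $L\,\ell^{O(\log\ell)}$ gates and $b+O(\log\ell)$ ancillas, which are returned to $|0\rangle$.*

*Proof. Comparison with a threshold.* Let $y=\widetilde H-E$, so that $\|y\|\le2\Lambda$. We have

$$\tfrac{\mathrm i}2\big(R(\Gamma,E)-R(\Gamma,E)^\dagger\big)=\frac{\Gamma y}{\Gamma^2+y^2}.$$

Averaging over $\Gamma=w,2w,\dots,2^bw$ encodes an operator $f(y)$ with normalization $\chi$.

Consider a real number $y$ with $w\le|y|\le2\Lambda$. All summands have the sign of $y$, and one of them has $\Gamma\le|y|\le2\Gamma$. Hence $f(y)$ has the sign of $y$, and $|f(y)|\ge2/(5(b+1))$. The sign polynomial of Fact 1(iii) thus produces a function $\varsigma(y)\in[-1,1]$ that equals $\operatorname{sign}y$ for $|y|\ge w$.

Take a register qubit on which $E$ does not act, with Pauli operators $X$ and $Z$, and form

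$$\frac{1-\varsigma(y)}2\,Z+\frac{1+\varsigma(y)}2\,X .$$

This Hermitian operator has an encoding with normalization $2$, and its square is $(1+\varsigma(y)^2)/2\ge1/2$. A second use of the sign polynomial turns it into a unitary $W(y)$. This unitary equals $Z$ for $y\le-w$ and $X$ for $y\ge w$. Since it is encoded with normalization $1$, the work qubits return to $|0\rangle$ for every $y$, including $|y|<w$.

*Binary search.* Start with the register in $|0\rangle^{\otimes b}$. For $i=1,\dots,b$, apply $W(\widetilde H-E_i)$ to qubit $i$, where

$$E_i=-\Lambda\sum_{k<i}2^{-k}Z_k .$$

All these operations commute with $\widetilde H$. Fix an eigenvalue $x$ of $\widetilde H$. We claim that after $i-1$ steps, every register string with nonzero amplitude obeys

$$|x-E_i|\le\Lambda2^{1-i}+w .$$

For $i=1$, this follows from $|x|\le\Lambda$. If bit $i$ becomes $1$, then $x-E_i>-w$ and $E_{i+1}=E_i+\Lambda2^{-i}$, which gives the claim for $i+1$. The case of bit $0$ is symmetric. After the search, the state therefore lies in the spectral subspace $|\widetilde H-E_{b+1}|\le2w$.

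*Evolution within the window.* Let $y=\widetilde H-E_{b+1}$. On this subspace, the normal operator $R(2w,E_{b+1})=(1+\mathrm iy/(2w))^{-1}$ has singular values at least $1/\sqrt2$.

Inversion with $\sigma=1/(2\chi)$ encodes a function of $y$ that equals $\frac14(1+\mathrm iy/(2w))$ on the subspace. Its imaginary part is a Hermitian function of $y$ that equals $y/(8w)$ there. Fact 1(iv), with $s=8w\tau$, then applies $\mathrm e^{-\mathrm i\tau y}$ to our state. Single-qubit rotations supply $\mathrm e^{-\mathrm i\tau E_{b+1}}$, and the two factors multiply to $\mathrm e^{-\mathrm i\tau\widetilde H}$.

Finally, undo the search. It commutes with $\widetilde H$, so the register returns to $|0\rangle^{\otimes b}$. The whole procedure makes $\ell^{O(1)}$ calls to Proposition 5. ∎

### 5. Precision and total cost

*Proof of Theorem 2.* Apply Proposition 6 to

$$\lceil wt\rceil\le\ell^{O(1)}\big(1+2^{-b}\lambda t\big)$$

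equal segments, reusing the ancillas. This gives the stated resources. It remains to choose the accuracies of the polynomial approximations.

The circuit contains $2^{O(\ell)}$ comparisons and window evolutions. Each is an encoding, with normalization $1$, of an approximation to a unitary. If the encoded block is within $\delta$ of that unitary, then the circuit applies the unitary and resets its work qubits up to error $O(\sqrt\delta)$. Likewise, an error $\delta$ in $\varsigma$ on $|y|\ge w$ leaves $W$ within $O(\delta)$ of a unitary that is exactly $Z$ or $X$ there. Accuracy $\delta=2^{-C\ell}$ at this outer level therefore makes the total implementation error at most $\epsilon/2$.

Each of these operations consists of $r+O(1)=O(\log\ell)$ nested polynomial transformations. Suppose that one layer must have error at most $\delta\le2^{-\ell}$. Choose its polynomial with error $\delta/2$; the degree is at most $2^{O(\ell)}\log(1/\delta)$. By Fact 1(ii), it suffices to supply its input with error $\delta^{C}$. The same holds for the short evolution, which is Lipschitz in its Hermitian input, and for the intervening sums and products.

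Thus $\log(1/\delta)$ grows by at most a constant factor per layer. It never exceeds $\ell\cdot C^{O(\log\ell)}=\ell^{O(1)}$, as assumed above.

For every outcome of the coins, the circuit consequently implements $\mathrm e^{-\mathrm i\widetilde Ht}$ within $\epsilon/2$. Proposition 4 and Minkowski's inequality give the stated mean-square bound. The trace distance between pure states is at most the distance between their vectors, so convexity gives the bound for the averaged channel. ∎

*Proof of Theorem 3.* Both lower bounds follow from Theorem 1.

Without ancillas, cut the terms into at most $2L$ pieces of norm at most $\lambda/L$. The Suzuki formula of order $2k$ then reaches error $\epsilon$ with

$$O\big(5^{2k}L\lambda t\,(\lambda t/\epsilon)^{1/(2k)}\big)$$

exponentials [3]. Taking $k=\lceil\sqrt\ell\,\rceil$ gives $2^{O(\sqrt\ell)}L\lambda t$. Together with the $O(\lambda^2t^2/\epsilon)$ cost of qDRIFT [1,4], this proves the upper bound on $N_0$.

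Let $a_0=O(\log\ell)$ bound the number of work qubits in Theorem 2. If $a<a_0$, use the Suzuki formula and note that $2^a=\ell^{O(1)}$. If $a\ge a_0$, use Theorem 2 with $b=a-a_0$. Since $2^a\le\lambda t$, the cost is at most $2^{-a}L\lambda t\,\ell^{O(\log\ell)}$. In both cases, it is at most $2^{O(\sqrt\ell)}\,2^{-a}L\lambda t$. ∎
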